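# Infinite-horizon Off-Policy Policy Evaluation with Limited Memory: The Price of Unknown and Multiple Behavior Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward off-policy policy evaluation in a finite MDP when the estimator keeps $M$ bits and makes $p$ passes over independent logged transitions. Suppose that the target policy has mixing time $\tau$ and that the data cover its trajectories with coefficient $C$. We show that the number of transitions needed for accuracy $\varepsilon$ is, up to logarithmic factors,
$$\frac{C\tau}{\varepsilon^2}\Big(1+\frac{D}{pM}\Big).$$
With $S$ states and $A$ actions, $D=S$ for one known behavior policy, $D=S\min(m,A)$ for $m\ge2$ known deterministic behavior policies, and $D=SA$ for unknown behavior policies. The bounds match when $S,C,\tau,1/\varepsilon$ exceed absolute constants, $M$ is at least polylogarithmic, and $\varepsilon\le1/\min(D,pM)$. When $\tau$ is at least of order $\log S$, the known-policy lower bound also holds, up to logarithms, for an unbroken trajectory. One particle method, which estimates no ratios, attains all three rates.

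## 1 Introduction

Off-policy policy evaluation (OPPE) estimates the value of a new policy from logs produced by other policies. Over a long horizon, importance sampling can have exponentially large variance. Modern methods avoid this by learning a *stationary distribution correction*, which they must then store.

What they store depends on what they know. The *policy-aware* method of Liu et al. (2018) learns one number per state. The *policy-agnostic* DualDICE (Nachum et al., 2019) learns one per state-action pair. For multiple behavior policies, the *partially policy-agnostic* EMP of Chen et al. (2019) learns a state correction together with a *mixed policy* that describes the pooled data. Chen et al. motivate EMP by the smaller dimension of the state correction, and they point out that a theoretical comparison of aware and agnostic methods is missing.

Classical efficiency theory does not separate the two, because its bound is the same whether or not the behavior policy is known (Kallus & Uehara, 2019). This leaves open whether the different table sizes belong to the problem or only to these algorithms.

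In this paper, we show that they belong to the problem. We compare all estimators with a given amount of memory. Under the conditions in the abstract, the answer is as follows, up to logarithms.

| Behavior information | $pM$ needed to reach $C\tau/\varepsilon^2$ samples | Samples needed when $pM=S$ |
|---|---|---|
| One known policy, or known mixed policy | $S$ | $C\tau/\varepsilon^2$ |
| $m\ge2$ known deterministic policies, with labels | $S\min(m,A)$ | $\min(m,A)\,C\tau/\varepsilon^2$ |
| Unknown | $SA$ | $A\,C\tau/\varepsilon^2$ |

Thus, at a state-sized memory budget, not knowing the behavior policy costs a factor $A$ in the leading term. Knowing every individual behavior policy does not replace knowing the mixed policy. To our knowledge, these are the first matching sample–memory–pass bounds for OPPE.

## 2 Background and Related Work

### 2.1 Infinite-horizon Off-policy Policy Evaluation

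An MDP has $S$ states, $A$ actions, rewards in $\{0,1\}$ and a known start state $s_0$. Rewards in $[0,1]$ can be rounded at random. We want the average reward $R_\pi$ of a known target policy $\pi$.

Behavior policies $\pi_1,\dots,\pi_m$ have stationary distributions $d_{\pi_j}$ and proportions $w_j$. Following Chen et al. (2019), the pooled distribution and the mixed policy are
$$d_0(s,a)=\sum_jw_jd_{\pi_j}(s)\pi_j(a|s),\qquad \pi_0(a|s)=d_0(s,a)/d_0(s).$$
Unless stated otherwise, the data are $n$ independent tuples $(s,a,r,s')$ with $(s,a)\sim d_0$.

**Assumption 1 (mixing).** From every state, the law of the state after $\tau$ steps of $\pi$ is within total variation $1/4$ of a stationary distribution $d_\pi$.

**Assumption 2 (coverage).** Let $\nu_L(s,a)$ be the expected number of visits to $(s,a)$ in the first $L$ steps of $\pi$ from $s_0$. Then $\nu_L\le CL\,d_0$ for every $L\ge\tau$.

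Assumption 2 implies that the correction $d_\pi(s)\pi(a|s)/d_0(s,a)$ is at most $C$. It also asks that the target's approach to stationarity be covered.

A *$(p,M)$-estimator* reads the data $p$ times in the same order and keeps at most $M$ bits between tuples. It has unlimited computation and free access to random bits, its position, the problem parameters and any known policies. It is *$\varepsilon$-accurate* if $|\hat R-R_\pi|\le\varepsilon$ with probability at least $2/3$ on every instance of the setting under discussion that satisfies Assumptions 1 and 2.

Logarithms are natural, and $c$ denotes positive absolute constants that may change. The lower bounds assume
$$S\ge6,\quad A\ge2,\quad C\ge12,\quad \tau\ge44,\quad 0<\varepsilon\le1/40. \tag{1}$$

### 2.2 Policy Evaluation with Exact and Estimated Behavior Policies

Hanna et al. (2019) and Chen et al. (2019) study how estimating a known behavior policy can reduce asymptotic error. Kallus et al. (2020) and Lai et al. (2020) study how to combine several behavior policies. For bandits, Ma et al. (2022) show that an unknown behavior policy is costly when some actions are rarely sampled. None of these works limits memory. Our separation persists as $\varepsilon\to0$, when every relevant pair is sampled many times.

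Replaying logged tuples through queues or rejection sampling is due to Mandel et al. (2016). Our trajectory instance hides a latent state among many observed states, as in Jia et al. (2024), and its resetting chain resembles that of Hu & Wager (2021).

### 2.3 Estimation from Data Streams

Crouch et al. (2016) study sample–space trade-offs and emulate random walks from sampled edges; see also Kallaugher et al. (2021). Our estimator builds on this idea. The new step is to show that many walks can share tuples, within and across passes, at only a logarithmic cost.

The closest lower bounds concern uniformity testing, in one pass (Diakonikolas et al., 2019) or several (Li & Lyu, 2025); see also Braverman et al. (2024). The testing instances hide biases of size $\varepsilon$. Ours have sampling biases of constant size, each of which the estimator can easily learn. Fisher information in the final memory state is also used for entropy estimation in arXiv:2612.32352.

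We borrow a parameter shift from Hadar et al. (2019), and Lemma 2 is an $L^2$ counterpart of their information inequality. Lemma 3 is in the spirit of the set-disjointness argument of Braverman & Moitra (2013).

## 3 Single Behavior Policy

We begin with lower bounds for one behavior policy. Write
$$\underline n(D)=\frac{C\tau}{\varepsilon^2}\Big(1+\frac{D}{(pM+\log D)\log^2D}\Big).$$

### 3.1 Evaluation with Exact Behavior Policy

A known policy removes the action bias but leaves the state frequencies unknown. On a trajectory, importance sampling corrects these frequencies with almost no memory, at the price of its variance. The next theorem shows that small memory and near-optimal sample size cannot be combined.

**Theorem 1.** *Assume (1), and let there be one known behavior policy.*

*(a) Every $\varepsilon$-accurate $(p,M)$-estimator needs $n\ge c\,\underline n(S)$.*

*(b) Suppose instead that the data are $n$ consecutive steps of one behavior trajectory from $s_0$. If $S\ge64$ and $\tau\ge22(\lceil\log_2S\rceil+1)$, every such estimator needs*
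$$n\ge c\,\frac{C\tau}{\varepsilon^2}\Big(1+\frac{S}{(pM+\log S)\log^5S}\Big).$$

### 3.2 Evaluation with Unknown Behavior Policy

**Theorem 2.** *Assume (1), and let there be one unknown behavior policy. Every $\varepsilon$-accurate $(p,M)$-estimator needs $n\ge c\,\underline n(SA)$, both for independent tuples and for one trajectory.*

In both proofs, the data over-represent a hidden half of the states or actions. The value depends on a weak correlation between that half and the outcomes. Appendix A shows that, up to logarithms, an estimator retains at most a fraction $pM/D$ of the Fisher information about this correlation. The theorems are deduced in Appendix B.

## 4 Shared Replay for Multiple Behavior Policies

The mixed policy depends on the dynamics through the $d_{\pi_j}$. It can therefore be unknown even when all the $\pi_j$ are known, and this has a cost.

**Theorem 3.** *Assume (1). Let there be $m\ge2$ known deterministic behavior policies, not necessarily distinct, with known proportions and a policy label on each tuple. Every $\varepsilon$-accurate $(p,M)$-estimator needs $n\ge c\,\underline n(S\min(m,A))$.*

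In the hard instance, each behavior policy always plays the same action, like an arm of an A/B test.

### 4.1 Shared Replay Method

Set
$$\Lambda=\log\frac{600\,npSA}{\varepsilon},\qquad \beta=\frac1{4\Lambda},\qquad \lambda=\frac\Lambda n,\qquad L=\tau\Big\lceil\log_2\frac8\varepsilon\Big\rceil+1.$$
Each pass starts $\lceil32/(p\varepsilon^2)\rceil$ new particles. They use independent coins and follow these rules.

1. A particle begins asleep. At each tuple it wakes with probability $\lambda$ and is placed at $s_0$.
2. An active particle at $s$ waits until it accepts a tuple, and then moves to that tuple's next state.
   - *Agnostic rule.* On arrival at $s$, draw $a\sim\pi(\cdot|s)$. Accept each later tuple with pair $(s,a)$ with probability $\beta$.
   - *Aware rule.* Accept each later tuple $(s,a,r,s')$ with probability $\beta\pi(a|s)/(\kappa(s)\pi_0(a|s))$, where $\kappa(s)=\max_a\pi(a|s)/\pi_0(a|s)$ and $0/0=0$.
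3. After its $L$-th acceptance, the particle finishes and reports that tuple's reward.

The estimate is the fraction of all particles that report $1$. Only active particles are stored; the others are counted. The method aborts if it would exceed $M$ bits.

**Theorem 4.** *Let Assumptions 1 and 2 hold and let $0<\varepsilon\le1$. If $\pi_0$ is known, use the aware rule and put $D=S$. Otherwise use the agnostic rule and let $D$ be any bound on the support size of $d_0$. For a sufficiently large absolute constant $c$, if*
$$M\ge c\Lambda^2,\qquad n\ge c\Lambda^4\,\frac{C\tau}{\varepsilon^2}\Big(1+\varepsilon D+\frac D{pM}\Big), \tag{2}$$
*then shared replay has error at most $\varepsilon$ with probability at least $0.9$.*

The support of $d_0$ has at most $SA$ pairs, and at most $S\min(m,A)$ for deterministic behavior policies. When $\varepsilon\min(D,pM)\le1$, we have $\varepsilon D\le1+D/(pM)$. This gives the following.

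**Corollary 1.** *Assume (1), $M\ge c\Lambda^2$ and $\varepsilon\min(D,pM)\le1$. For independent tuples, the optimal sample size in the settings of Theorems 1(a), 2 and 3 is*
$$\widetilde\Theta\Big(\frac{C\tau}{\varepsilon^2}\Big(1+\frac D{pM}\Big)\Big),$$
*with $D=S$, $SA$ and $S\min(m,A)$, respectively.*

For a behavior trajectory with mixing time $\tau_0$, keeping one tuple in every $O(\tau_0\log n)$ gives data within total variation $0.01$ of independent tuples. The instance for Theorem 1(b) has $\tau_0=O(\log S)$. In the range of Corollary 1, that bound is therefore tight up to logarithms among behavior policies that mix this fast.

### 4.2 Why Sharing Is Harmless

Particles that accept the same tuple become correlated, and a pass cannot remember which tuples earlier passes used. The next proposition controls this dependence.

Consider any randomized finite-state particle, started in a fixed state and driven by the independent tuples. Suppose that in state $\zeta$, on a tuple with state-action pair $x$, it changes state with probability at most $\chi(\zeta,x)\le1/4$. Let $\zeta_k$ be its state after $k$ tuples. Let $\mu_k$ be the law of $\zeta_k$ given the data, and write $\mu_kf=\sum_\zeta\mu_k(\zeta)f(\zeta)$.

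**Proposition 1.** *Fix $u>0$. Let $\sigma$ be the first $k$ such that $\mu_k\chi(\cdot,x)>u$ for some $x$ with $d_0(x)>0$. For every $k$ and every $f$ with $|f|\le1$,*
$$\mathbb E\big[e^{\mu_kf/(2u)}\mathbf 1\{k\le\sigma\}\big]\le\big(\mathbb Ee^{f(\zeta_k)}\big)^{1/(2u)}.$$

So as long as no tuple moves more than a fraction $u$ of the population, the population concentrates like $1/(2u)$ independent particles. Applied to $\chi$ itself, the inequality shows that this condition persists. Proposition 1 and Theorem 4 are proved in Appendix C.

## 5 Conclusion

In finite MDPs, information about the behavior policies determines the memory needed for efficient evaluation. In the range of Corollary 1, the sizes $S$ and $SA$ of the two kinds of correction are necessary and sufficient for one-pass efficiency, up to logarithms.

Two cases remain open. Our lower bounds do not match the term $\varepsilon D$ in (2) when $\varepsilon\min(D,pM)$ is large. For $2\le m\ll A$ known *stochastic* behavior policies, our results only place $D$ between $Sm$ and $SA$.

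## References

- M. Braverman, S. Garg, Q. Li, S. Wang, D. Woodruff, J. Zhang (2024). A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283.
- M. Braverman, A. Moitra (2013). An information complexity approach to extended formulations. STOC.
- X. Chen, L. Wang, Y. Hang, H. Ge, H. Zha (2019). Infinite-horizon off-policy policy evaluation with multiple behavior policies. arXiv:1910.04849.
- M. Crouch, A. McGregor, G. Valiant, D. Woodruff (2016). Stochastic streams: sample complexity vs. space complexity. ESA.
- I. Diakonikolas, T. Gouleakis, D. Kane, S. Rao (2019). Communication and memory efficient testing of discrete distributions. arXiv:1906.04709.
- U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz (2019). Communication complexity of estimating correlations. arXiv:1901.09100.
- J. Hanna, S. Niekum, P. Stone (2019). Importance sampling policy evaluation with an estimated behavior policy. ICML.
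- Y. Hu, S. Wager (2021). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. arXiv:2110.12343.
- Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei (2024). Offline reinforcement learning: role of state aggregation and trajectory data. COLT.
- J. Kallaugher, M. Kapralov, E. Price (2021). Simulating random walks in random streams. arXiv:2112.07532.
- N. Kallus, Y. Saito, M. Uehara (2020). Optimal off-policy evaluation from multiple logging policies. arXiv:2010.11002.
- N. Kallus, M. Uehara (2019). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. arXiv:1909.05850.
- J. Lai, L. Zou, J. Song (2020). Optimal mixture weights for off-policy evaluation with multiple behavior policies. arXiv:2011.14359.
- Q. Li, X. Lyu (2025). Multi-pass streaming lower bounds for uniformity testing. arXiv:2511.03960.
- Q. Liu, L. Li, Z. Tang, D. Zhou (2018). Breaking the curse of horizon: infinite-horizon off-policy estimation. NeurIPS.
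- C. Ma, B. Zhu, J. Jiao, M. Wainwright (2022). Minimax off-policy evaluation for multi-armed bandits. IEEE Trans. Inf. Theory.
- T. Mandel, Y.-E. Liu, E. Brunskill, Z. Popović (2016). Offline evaluation of online reinforcement learning algorithms. AAAI.
- O. Nachum, Y. Chow, B. Dai, L. Li (2019). DualDICE: behavior-agnostic estimation of discounted stationary distribution corrections. NeurIPS.
- *Optimal sample complexity for streaming entropy estimation* (2026). arXiv:2612.32352.

## A Masked Samples

### A.1 Model and Statement

Fix $H\ge1$, $K\ge2$, a finite set $\mathcal U$, a law for $(u,z)\in\mathcal U\times\{\pm1\}^H$, and a function $g(u,z)\in[-1,1]$. Draw a hidden key $\xi$ uniformly from $\{\pm1\}^{H\times K}$.

For $t=1,\dots,N$, independently draw $(u_t,z_t)$ and a uniform index vector $i_t\in[K]^H$. The $t$-th *masked sample* is $(x_t,y_t)$, where
$$x_t=(u_t,i_t,b_t),\qquad b_{t,h}=z_{t,h}\,\xi_{h,i_{t,h}}.$$
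The signs $y_t$ are conditionally independent with means $\theta g_t$, where $g_t=g(u_t,z_t)$. We call $h$ the *layer*, and put $\Gamma=\mathbb E[(\mathbb E[g\mid u])^2]$.

**Proposition 2.** *Let $\phi\in[0,1]$ be a function of the final state of a deterministic $p$-pass, $M$-bit algorithm on these samples. For $0\le\theta\le1/2$,*
$$|\mathbb E_\theta\phi-\mathbb E_0\phi|^2\le c\,\theta^2N\min\Big\{1,\ \Gamma+\frac{H^2(pM+\log K)\log^2K}{K}\Big\}.$$

### A.2 Three Lemmas

All variables here take finitely many values, and $\|\cdot\|$ is the $L^2$ norm.

**Lemma 1.** *Given $\mathcal H$, let $U_1,U_2,\dots$ be independent and centered, with $|U_k|\le2$. If $W$ takes at most $2^B$ values, then $\sum_k\|\mathbb E[U_k\mid\mathcal H,W,U_{<k}]\|^2\le8B$.*

*Proof.* By Pinsker's inequality, the $k$-th term is at most $8\,\mathrm I(U_k;W\mid\mathcal H,U_{<k})$. By the chain rule, these mutual informations sum to at most $B$. ∎

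**Lemma 2.** *Let $X,X'$ be independent given $\mathcal G$, and let $\mathcal G\subseteq\mathcal A_0\subseteq\mathcal A_1\subseteq\dots\subseteq\sigma(\mathcal G,X)$. Let $Y_k$ be $\mathcal A_k$-measurable and $V_k$ be $\sigma(\mathcal G,X')$-measurable, with the products $Y_kV_k$ pairwise orthogonal. Put $\hat Y_k=\mathbb E[Y_k\mid\mathcal A_{k-1}]$ and $\hat V_k=\mathbb E[V_k\mid\mathcal G,V_{>k}]$. Then $Z=\sum_kY_kV_k$ satisfies*
$$\|\mathbb E[Z\mid\mathcal G,X']\|^2\le\sum_k\mathbb E\big[\hat Y_k^2V_k^2+Y_k^2\hat V_k^2\big].$$

*Proof.* Let $Q_k=(Y_k-\hat Y_k)(V_k-\hat V_k)$. Given $\mathcal G$, expectations factor between $X$ and $X'$. The $Y_k-\hat Y_k$ are martingale differences. Hence the $Q_k$ are orthogonal to each other and to all functions of $(\mathcal G,X')$.

Also, $Y_jV_j$ is orthogonal to $Q_k$ for $j<k$ by its first factor, and for $j>k$ by its second. For $j=k$ the inner product is $\|Q_k\|^2$. So $\langle Z,Q_k\rangle=\|Q_k\|^2$, and Bessel's inequality gives
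$$\|\mathbb E[Z\mid\mathcal G,X']\|^2\le\sum_k\big(\|Y_kV_k\|^2-\|Q_k\|^2\big).$$
Finally, $\mathbb E[Q_k^2\mid\mathcal G]=\mathbb E[Y_k^2-\hat Y_k^2\mid\mathcal G]\,\mathbb E[V_k^2-\hat V_k^2\mid\mathcal G]$. Expanding this product proves the claim. ∎

**Lemma 3.** *Let $I,J$ be independent sets, each consisting of the values of $r\le K/8$ uniform draws from $[K]$. Put $q=1-(1-1/K)^r$ and $\psi(v)=\min(v^2/q,|v|)$. Let $\mathcal G=\sigma(\mathcal H,W)$, where $\mathcal H$ is independent of $(I,J)$ and $W$ takes at most $2^B$ values. Suppose that $I,J$ are also independent given $\mathcal G$. Define*
$$\alpha_k=\mathbb P(k\in I\mid\mathcal G),\qquad \alpha'_k=\mathbb P(k\in J\mid\mathcal G,J\cap\{k+1,\dots,K\}).$$
*Then $\sum_k\mathbb E[\alpha_k\psi(\alpha'_k-q)]\le cq(B+\log K)$.*

*Proof.* Let $\mathrm{kl}$ denote binary relative entropy. Given its size, $J$ is uniform. Its divergence from a set with independent Bernoulli$(q)$ memberships therefore equals the divergence of $|J|$ from $\mathrm{Bin}(K,q)$.

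The binomial mass at $j$ is at least $e^{-K\mathrm{kl}(j/K,q)}/(K+1)$, and $\mathrm{kl}(a,q)\le(a-q)^2/(q(1-q))$. So this divergence is at most
$$\log(K+1)+\frac{\operatorname{Var}|J|}{Kq(1-q)}\le\log(K+1)+1,$$
since memberships in $J$ are negatively correlated. The chain rule gives
$$\sum_k\mathbb E\,\mathrm{kl}(\alpha'_k,q)\le B+\log(K+1)+1.$$
By convexity, the same bound holds for $\alpha_k$. Put $v_k=\alpha_k-q$ and $v'_k=\alpha'_k-q$. Since $\mathrm{kl}(a,q)\ge(a-q)^2/(2\max(a,q))\ge\psi(a-q)/4$,
$$\sum_k\mathbb E[\psi(v_k)+\psi(v'_k)]\le c(B+\log K). \tag{3}$$

The two independence assumptions give
$$\mathbb E[v_kv'_k]=\mathbb E[(\mathbf 1\{k\in I\}-q)(\mathbf 1\{k\in J\}-q)]=0.$$
When $v_kv'_k<0$, one factor lies in $[-q,0)$, and so $|v_kv'_k|\le q(\psi(v_k)+\psi(v'_k))$. The positive and negative parts have equal means, hence
$$\mathbb E|v_kv'_k|\le2q\,\mathbb E[\psi(v_k)+\psi(v'_k)].$$
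Now use $\alpha_k\psi(v'_k)\le q\psi(v'_k)+|v_kv'_k|$ and (3). ∎

### A.3 Proof of Proposition 2

**Step 1: reduction to the derivative at zero.** Fix $\theta$. We can generate a sample with parameter $\theta+\delta$ as follows. Mark it with probability $\theta$. Give a marked sample an outcome of mean $g$, and an unmarked sample an outcome of mean $\delta g/(1-\theta)$.

Append the mark and any marked outcome to $u$. Give marked samples a dummy uniform $y$, and replace $g$ by $g\mathbf 1\{\text{unmarked}\}$. This is a masked model with parameter $\delta/(1-\theta)$ and no larger $\Gamma$. It thus suffices to bound the derivative at zero in every masked model, and then integrate.

From now on $\theta=0$. The $y_t$ are uniform and independent of everything else, and the derivative is $\mathbb E[\phi Z]$ with $Z=\sum_ty_tg_t$. It is at most $\sqrt N$ in absolute value, which settles the case $K<4H$.

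The part $\sum_ty_t\mathbb E[g_t\mid u_t]$ has norm $\sqrt{N\Gamma}$. After removing it and dividing by two, we may assume $\mathbb E[g\mid u]=0$ and $|g|\le1$. By adding ignored samples, we may also assume that $N$ is a power of two.

**Step 2: conditioning on memory states.** Cut the stream into consecutive blocks. Let $W$ list the memory states at all block ends in all passes, and let $W_B$ list the $2p$ states at the ends of block $B$.

The event $\{W=w\}$ says, separately for each block, that its data carry the specified entry states to the specified exit states. It is a product event. So blocks that are independent given some $\mathcal H$ remain independent given $(\mathcal H,W)$, and the conditional law of $B$ depends on $W$ only through $W_B$.

Consequently, if $U,U'$ are centered given $\mathcal H$ and depend on $\mathcal H$ and on disjoint sets of blocks, then
$$\mathbb E\big[\mathbb E[U\mid\mathcal H,W]\,\mathbb E[U'\mid\mathcal H,W]\big]=\mathbb E[UU']=0. \tag{4}$$
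Since $\phi$ is a function of $W$, we also have $|\mathbb E[\phi U]|\le\|\mathbb E[U\mid\mathcal H,W]\|$ for any $U$.

**Step 3: decomposition by the scale of the first collision.** Two samples *collide* if they have the same index in some layer. Let $\ell$ be the largest power of two not exceeding $\min(N,K/(4H))$. For $r=1,2,4,\dots,\ell/2$, cut the stream into blocks of length $r$, paired as siblings inside blocks of length $2r$.

Let $J_{t,r,h}$ be the set of layer-$h$ indices in the sibling of the $r$-block containing $t$. With $q_r=1-(1-1/K)^r\le r/K$, define
$$v_{t,r,h}=\frac{\mathbf 1\{i_{t,h}\in J_{t,r,h}\}-q_r}{1-q_r},\qquad F_t=\prod_{r,h}(1-v_{t,r,h}).$$
Let $F_t^{r,h}$ be the product of the factors preceding $(r,h)$ in lexicographic order. All these products lie between $0$ and $(1-1/K)^{-H\ell}\le4/3$. Moreover, $F_t$ vanishes if $t$ has a collision inside its $\ell$-block, and $F_t^{r,h}$ vanishes if $t$ has one inside its $r$-block.

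Telescoping the product gives
$$Z=Z^*+\sum_{r,h}Z^{r,h},\qquad Z^*=\sum_ty_tg_tF_t,\qquad Z^{r,h}=\sum_ty_tg_tF_t^{r,h}v_{t,r,h}.$$
A subscript $B$ will restrict a sum to $t\in B$.

**Step 4: the term without collisions.** Let $B$ be an $\ell$-block. A sample with no collision in $B$ is masked by key bits used nowhere else in $B$. Given $x_B$, the $z_t$ of these samples are therefore independent, with laws $\mathbb P(z\mid u_t)$. Hence the variables $V_t=g_tF_t$, $t\in B$, are independent and centered given $x_B$.

If $\ell=N$, this gives $\mathbb E[\phi Z^*]=0$. Otherwise $\ell>K/(8H)$. Apply Step 2 to the $\ell$-blocks, with $\mathcal H=\sigma(x_1,\dots,x_N,\xi)$. The conditional law of $y_B$ depends only on $\mathcal G=\sigma(x_B,W_B)$. So $y_B$ and $\xi$ are independent given $\mathcal G$, and
$$\mathbb E[Z^*_B\mid\mathcal H,W]=\mathbb E[Z^*_B\mid\mathcal G,\xi].$$

Use Lemma 2 with $X=y_B$, $X'=\xi$, $Y_t=y_t$ and $\mathcal A_t=\sigma(\mathcal G,(y_j)_{j\in B,\,j\le t})$. Lemma 1, applied given $x_B$, bounds both $\sum_t\|\hat Y_t\|^2$ and $\sum_t\|\hat V_t\|^2$ by $16pM$. Each block thus contributes squared norm at most $cpM$. By (4),
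$$|\mathbb E[\phi Z^*]|^2\le cNHpM/K. \tag{5}$$

**Step 5: the collision terms.** Fix $(r,h)$. Apply Step 2 to the $r$-blocks, with $\mathcal H$ generated by $\xi$ and all indices in layers below $h$.

For siblings $B,B'$, let $I,J$ be their sets of layer-$h$ indices. Put $q=q_r$ and $\mathcal G=\sigma(\mathcal H,W_B,W_{B'})$. Then $Z_B^{r,h}=\sum_{k=1}^KY_kV_k$, where
$$Y_k=\sum_{t\in B:\ i_{t,h}=k}y_tg_tF_t^{r,h},\qquad V_k=\frac{\mathbf 1\{k\in J\}-q}{1-q}.$$
The variable $Y_k$ depends only on $\mathcal H$ and the data of $B$. It has at most one nonzero summand, so $Y_k^2\le2\cdot\mathbf 1\{k\in I\}$. Different $k$ use different signs $y_t$, so the products $Y_kV_k$ are orthogonal.

Apply Lemma 2 with $X,X'$ the data of $B,B'$ and $\mathcal A_k=\sigma(\mathcal G,x_B,Y_{\le k})$. Let $\alpha_k,\alpha'_k,\psi$ be as in Lemma 3, and let $a_k=\mathbb E[\hat Y_k^2\mid\mathcal G]\le2\alpha_k$. Lemma 1, applied given $(\mathcal H,x_B)$, gives $\sum_k\mathbb Ea_k\le cpM$.

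We have $(\alpha'_k-q)^2\le\psi(\alpha'_k-q)$ and $\alpha'_k\le2q+\psi(\alpha'_k-q)$. Conditional independence then yields
$$\mathbb E[Y_k^2\hat V_k^2]\le4\,\mathbb E[\alpha_k\psi(\alpha'_k-q)],$$
$$\mathbb E[\hat Y_k^2V_k^2]\le2\,\mathbb E[a_k(\alpha'_k+q)]\le6q\,\mathbb Ea_k+4\,\mathbb E[\alpha_k\psi(\alpha'_k-q)].$$
By Lemmas 2 and 3,
$$\|\mathbb E[Z_B^{r,h}\mid\mathcal H,W]\|^2=\|\mathbb E[Z_B^{r,h}\mid\mathcal G]\|^2\le c\,\frac rK(pM+\log K).$$

By (4), these conditional expectations are orthogonal among left siblings, and also among right siblings. Summing over the $N/r$ blocks gives
$$|\mathbb E[\phi Z^{r,h}]|^2\le cN(pM+\log K)/K. \tag{6}$$
There are at most $H\log_2K$ pairs $(r,h)$. The triangle inequality, (5) and (6) complete the proof. ∎

## B Proofs of Theorems 1–3

### B.1 Instances

Put $\rho=1/\lfloor\tau/22\rfloor$ and $\eta=6/C$; both are at most $1/2$. We compare $\theta=0$ with $\theta=20\varepsilon\le1/2$.

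There are two *rest states* $e_+,e_-$ and a set of *test states*. The reward is $1$ at $e_+$ and $0$ elsewhere, and $s_0=e_-$. The transitions are as follows.

- At rest, action $0$ enters a uniform test state with probability $\rho$, and otherwise stays put. The target always plays $0$ at rest.
- At rest, any other action enters a test state with probability $\rho'$, as specified below, and otherwise moves to a uniform rest state.
- A test state-action pair has a *signal* $g$. It leads to $e_y$, where the sign $y$ has mean $\theta g$.

Unused states lead to $e_-$, and unused actions copy a used action.

Call a sign *skewed* if it equals $+1$ with probability $3/4$. Let $\gamma(+1)=-1/3$ and $\gamma(-1)=1$. Then $\gamma$ has mean $0$ at a skewed sign and mean $1/3$ at a uniform sign.

**One known policy.** The test states are $(i,b)$, with $i\le K=\lfloor(S-2)/2\rfloor$ and $b=\pm1$. The signal is $\gamma(b\xi_i)$. At rest, action $1$ enters a uniform state with $b\xi_i=+1$, with probability $\rho'=\eta\rho/(1-\eta)$. At rest, the behavior policy plays $0$ with probability $\eta$ and $1$ otherwise. Both policies play $0$ at test states. Under the behavior policy the two entrances are equally likely, so $b\xi_i$ is skewed.

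**One unknown policy.** There are $S-2$ test states $s$, with actions $(i,b)$ for $i\le\lfloor A/2\rfloor$. The signal is $\gamma(b\xi_{s,i})$, so $K=(S-2)\lfloor A/2\rfloor$. Take $\rho'=0$ and the same behavior at rest as above. At test states the target is uniform. The behavior policy makes $i$ uniform and $b\xi_{s,i}$ skewed.

**Multiple known policies.** Let $k=\min(m,A)$. Behavior $j\in\{0,\dots,k-1\}$ always plays $j$. Behavior $0$ has proportion $\eta$, and the others share $1-\eta$ equally. If $m>k$, split one behavior into identical copies.

The test states are $(i,b)$ with $i\le\lfloor(S-2)/2\rfloor$. Action $0$ has signal $0$, and action $j\ge1$ has signal $\gamma(b\xi_{i,j})$. Thus $K=(k-1)\lfloor(S-2)/2\rfloor$. At rest, action $j\ge1$ enters with probability $\rho'=\eta\rho$, with $i$ uniform and $b\xi_{i,j}$ skewed. At test states the target is uniform on $\{1,\dots,k-1\}$.

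In all three instances $K\ge2$ and $D/8\le K\le D$. For every $\xi$,
$$R_\pi=\frac{1+\theta/3}{2(1+\rho)},$$
so the two values of $\theta$ give values more than $2\varepsilon$ apart.

*Coverage.* Under each behavior policy the mean signal is zero. Hence $e_+$ and $e_-$ have equal stationary masses, which do not depend on $(\xi,\theta)$. We have $d_0(e_\pm,0)\ge\eta/3$.

The $2K$ test pairs used by the target have total mass at least $\eta\rho/3$, so each has mass at least $\eta\rho/(12K)$. The target visits each at most $\rho L/(2K)$ times in expectation in $L$ steps. Assumption 2 therefore holds with $6/\eta=C$.

*Mixing.* Suppose that every state reaches rest within $H\le1/\rho$ steps; here $H=1$. Couple copies of the target chain through common departure coins and destinations.

With probability at least $(1-\rho)^H\cdot\frac12\ge\frac18$, no departure coin fires in the first $H$ steps and one fires in the next $1/\rho$. The copies then coalesce. Eleven such attempts take at most $22/\rho\le\tau$ steps, and $(7/8)^{11}<1/4$. This proves Assumption 1.

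### B.2 Independent Tuples

Draw $\xi$ uniformly. Call a tuple *informative* if it enters or leaves a test state. This has probability at most $4\eta\rho$. Neither that probability nor the law of the other tuples depends on $(\xi,\theta)$.

An informative tuple can be generated from one masked sample with $H=1$. The index selects the key coordinate, and $z$ is $b$ times that coordinate. The variable $u$ records:

- whether the tuple enters or leaves;
- for an entering tuple, its rest state and whether its action is $0$;
- in the multiple-policy instance, whether it comes from behavior $0$.

Given $u$, the sign $z$ is uniform, skewed or $+1$, as the instance prescribes, and unneeded coordinates are discarded. Set $g=\gamma(z)$ for leaving tuples that carry a signal, and $g=0$ otherwise. For the former, $z$ is skewed, so $\Gamma=0$. Labels are determined by the action, up to an independent choice among identical copies.

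Condition on the estimator's coins, these label choices, the positions of informative tuples and all other tuples. What remains is a deterministic $(p,M)$-algorithm on $N$ masked samples, with $\mathbb EN\le4\eta\rho n$.

Thresholding an $\varepsilon$-accurate estimate gives a test whose acceptance probabilities at the two values of $\theta$ differ by at least $1/3$. Proposition 2 and Jensen's inequality give
$$\frac19\le c\,\varepsilon^2\eta\rho\,n\min\Big\{1,\frac{(pM+\log K)\log^2K}{K}\Big\}.$$
Since $\eta\rho\le c/(C\tau)$, this proves Theorems 1(a) and 3, and Theorem 2 for tuples.

### B.3 One Trajectory

Consider first the unknown-policy instance. Condition on all actions and coins used at rest, apart from the destinations of entries. This fixes the times of the excursions from rest, whose expected number is at most $\eta\rho n$.

Each excursion is one masked sample. With one more bit for the current rest state, an algorithm reading these samples can regenerate the trajectory in every pass. The argument of B.2 applies with $M+1$ bits and completes the proof of Theorem 2.

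For Theorem 1(b), put $H=\lceil\log_2S\rceil+1\le1/\rho$ and $K=\lfloor(S-2)/(2H)\rfloor\ge2$. Replace the test states by states $(h,i,b)$, with $h\le H$ and $i\le K$, each carrying the hidden sign $z=b\xi_{h,i}$. Take $\rho'=0$ and the following transitions.

- An entry from rest leads to layer $1$, with a uniform index and $z=+1$.
- From layer $h<H$, the chain moves to layer $h+1$ with a fresh uniform index. Action $0$ preserves $z$, and action $1$ redraws it uniformly.
- Layer $H$ exits to rest with signal $z$.

The target always plays $0$. The known behavior policy is as before at rest, and is uniform on $\{0,1\}$ in the layers.

Here $R_\pi=(1+\theta)/(2(1+H\rho))$, so the two values differ by at least $5\varepsilon$. Assumption 1 was checked in B.1. The behavior chain starts excursions at rate $\eta\rho/(1+H\eta\rho)\ge2\eta\rho/3$, and an excursion contains any given target pair with probability at least $1/(4K)$. The target visits that pair at most $\rho L/K$ times in expectation. Together with $d_0(e_\pm,0)\ge\eta/3$, this gives Assumption 2.

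An excursion is a masked sample with $u$ its action sequence and $g=z_H$. The mean $\mathbb E[g\mid u]$ is $1$ if the first $H-1$ actions are all $0$, and is $0$ otherwise. So $\Gamma=2^{1-H}\le1/S$. Since $K\ge cS/\log S$, the same reduction and Proposition 2 prove Theorem 1(b).

Finally, copies of the behavior chain coalesce if no departure occurs for $H$ steps and action $1$ is played next. This has probability at least $1/8$, so the behavior mixing time is $O(\log S)$, as stated in Section 4.1. ∎

## C Proofs for Shared Replay

### C.1 Proof of Proposition 1

Because the tuples are independent, $(\zeta_j)$ is a Markov chain. For $j\le k$, put
$$h_j(\zeta)=\tfrac12\log\mathbb E[e^{f(\zeta_k)}\mid\zeta_j=\zeta],\qquad \Phi_j=\mu_jh_j/u.$$
We show that $e^{\Phi_{j\wedge\sigma}}$ is a supermartingale with respect to the data.

Fix $j<k$. Let $X(\zeta,\zeta')=e^{h_{j+1}(\zeta')-h_{j+1}(\zeta)}-1$, which is at most $e-1$. Let $\bar X(\zeta)$ be its mean over one step from $\zeta$. The state changes with probability at most $1/4$, so $2\bar X\le1$ and $4\bar X^2\le\mathbb E[X^2\mid\zeta]$. Using $e^v\le1+v+v^2$ for $v\le1$,
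$$e^{2\bar X(\zeta)}\le\mathbb E[(1+X)^2\mid\zeta]=e^{2(h_j(\zeta)-h_{j+1}(\zeta))}.$$
Thus $\bar X\le h_j-h_{j+1}$.

Let $P(\zeta'\mid\zeta)$ be the particle's transition probability given tuple $j+1$. Then
$$\Phi_{j+1}-\frac{\mu_jh_{j+1}}u=\sum_{\zeta'\ne\zeta}\frac{\mu_j(\zeta)P(\zeta'\mid\zeta)}u\,\big(h_{j+1}(\zeta')-h_{j+1}(\zeta)\big).$$
For $j<\sigma$, the weights in this sum total at most one. By convexity, the exponential of the sum is at most one plus the same weighted sum of $X$. Averaging over tuple $j+1$ bounds it by
$$1+\mu_j\bar X/u\le e^{\mu_j(h_j-h_{j+1})/u}.$$
This is the supermartingale inequality. Hence $\mathbb E[e^{\Phi_k}\mathbf 1\{k\le\sigma\}]\le e^{\Phi_0}$, which is the claim. ∎

### C.2 Proof of Theorem 4

We analyze the method without the abort rule, and then show that it rarely aborts.

**One particle.** Let $\chi(\zeta,x)$ be the acceptance probability in an active state, $\lambda$ in the sleeping state, and $0$ in a finished state. By (2), $\lambda\le\beta$, so $\chi\le\beta\le1/4$.

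On an infinite stream, the accepted tuples form an exact $L$-step trajectory of $\pi$ under either rule. Assumption 2 ensures that the particle never gets stuck. Let $G(\zeta)$ be the expected time it spends in the active state $\zeta$. Counting accepted tuples with pair $x$ gives
$$d_0(x)\sum_\zeta G(\zeta)\chi(\zeta,x)=\nu_L(x)\le CL\,d_0(x).$$

The total active time satisfies $\sum_\zeta G(\zeta)\le CLD/\beta$. Indeed, under the agnostic rule it equals $\sum_x\nu_L(x)/(\beta d_0(x))$, summed over the support of $d_0$. Under the aware rule it equals $\sum_s\nu_L(s)\kappa(s)/(\beta d_0(s))$, summed over visited states. There, Assumption 2 at the action attaining $\kappa(s)$ gives $\nu_L(s)\kappa(s)\le CL\,d_0(s)$.

The particle wakes at any given time with probability at most $\lambda$. So $\mathbb P(\zeta_k=\zeta)\le\lambda G(\zeta)$ for active $\zeta$. Put $u=8\lambda CL$. For all $k$ and all $x$ in the support of $d_0$,
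$$\mathbb E\chi(\zeta_k,x)\le\lambda(CL+1)\le u/4,\qquad \mathbb P(\zeta_k\text{ active})\le\Lambda uD/2. \tag{7}$$
Since $L\le2\tau\Lambda$, condition (2) gives, with the constant $c$ of (2),
$$u\le\frac{16\varepsilon^2}{c\Lambda^2},\qquad \Lambda uD\le\frac{16}{c\Lambda}\min(\varepsilon,\ pM\varepsilon^2). \tag{8}$$

**No tuple is overused.** For $0\le f\le1$ we have $\log\mathbb Ee^{f}\le2\mathbb Ef$. Proposition 1 and Markov's inequality give
$$\mathbb P\big(k\le\sigma,\ \mu_kf>2\mathbb Ef(\zeta_k)+2u\Lambda\big)\le e^{-\Lambda}. \tag{9}$$
Take $f=\chi(\cdot,x)/\beta$. By (7), the threshold in (9) is at most $u/\beta$. Hence $\mathbb P(\sigma\le n)\le(n+1)SAe^{-\Lambda}$.

**Memory.** Take $f$ to be the indicator of being active. By (7) and (9), outside a further event of probability $(n+1)e^{-\Lambda}$, we have $\mu_k(\text{active})\le3\Lambda uD$ for all $k\le n$.

Given the data, the particles of all passes are independent, with laws $\mu_k$. A binomial variable exceeds twice its mean plus $\Lambda$ with probability at most $e^{-\Lambda}$. So outside an event of probability $p(n+1)e^{-\Lambda}$, the number of active particles never exceeds
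$$6\Lambda uD\Big\lceil\frac{32}{p\varepsilon^2}\Big\rceil+\Lambda\le\frac{3072M}{c\Lambda}+2\Lambda,$$
by (8). Each active particle and each counter takes $O(\Lambda)$ bits. For large $c$, the method therefore stays within $M$ bits. The three exceptional events have total probability at most $0.01$.

**Accuracy.** Let $f$ indicate that the particle has finished and reported $1$.

By Assumption 1, the mean reward at the $L$-th step is within $2^{-\lfloor(L-1)/\tau\rfloor}\le\varepsilon/8$ of $R_\pi$. At time $n$, the particle is asleep with probability at most $e^{-\Lambda}\le\varepsilon/8$. It is active with probability at most $\varepsilon/8$, by (7) and (8). Thus
$$|\mathbb Ef(\zeta_n)-R_\pi|\le3\varepsilon/8.$$

Apply Proposition 1 to $\pm\varepsilon f$ and use Hoeffding's lemma. For large $c$, this gives
$$\mathbb P\big(n\le\sigma,\ |\mu_nf-\mathbb Ef(\zeta_n)|>\varepsilon/4\big)\le2e^{-\varepsilon^2/(16u)}\le0.01.$$

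Given the data, the estimate averages at least $32/\varepsilon^2$ independent Bernoulli variables with mean $\mu_nf$. It is within $\varepsilon/4$ of that mean except with probability $2e^{-4}<0.04$.

The three errors sum to less than $\varepsilon$, and all failure probabilities sum to less than $0.1$. ∎
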